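# DP-Split: Optimal Logical Gaps for Hiding Update Patterns from Non-Colluding Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-Sync hides the update pattern of an outsourced growing database by delaying real records and uploading dummies. We determine how far this trade-off can be improved when the records are divided among several servers that do not all collude, and each coalition sees only its own upload volumes.

Fix $\epsilon\in(0,1)$ and the collusion structure, and let the dummy rate $\rho$ tend to zero. Suppose the bound on the logical gap may fail at each step with a probability $\beta$ that vanishes as $\rho^{o(1)}$. Then the optimal gap under pure $\epsilon$-differential privacy is $(1+o(1))\ln(1/\rho)/\epsilon$. If every synchronization is visible to all servers and must empty the cache, the constant 1 becomes the fractional transversal number of the possible sets of honest servers. If synchronizations are unrestricted but the bound may never fail, the optimal gap is $\Theta(\log(1/\rho)/\epsilon)$. With one server, the last two requirements force gap $\Omega(1/\rho)$ and dummy rate 1, respectively.

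## 1 Introduction

Encryption hides the contents of an outsourced database, but the host still sees when it grows. Wang, Bater, Nayak and Machanavajjhala [1] introduced DP-Sync to make this *update pattern* differentially private. The owner pays in two ways. Some real records wait in a local cache, and their number is the *logical gap*. Some uploaded records are dummies.

Consider a clinic that backs up one record per visit. Its provider can count the ciphertexts it holds. If the gap and the number of dummies are small, that count is an accurate private running count of visits. The recent lower bound for continual counting [2, 3] therefore forces the two costs to total $\Omega(\log^2T)$ over $T$ steps. The binary tree mechanism [4, 5] attains this counting error.

Now suppose the clinic uses two providers that do not share their logs. The introduction of [1] allows several providers, but its model treats them as a single server. The obvious ways to use a second provider do not help. Forwarding each record to a random provider reveals the visit to that provider. Assigning odd and even time steps to different providers leaves two copies of the original problem.

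We show that a second provider helps substantially once the two upload streams are correlated. An extra record can then be explained to each server as a slightly larger upload to the other. Throughout, $\epsilon\in(0,1)$ and the collusion structure are fixed, every server may be corrupt, and no coalition contains all servers. We write $L=\ln(1/\rho)$, where $\rho\to0$ is the number of dummies per step. Our contributions are as follows.

**The optimal gap, with its constant.** DP-Reserve has gap $(1+o(1))L/\epsilon$ with failure probability $\beta$ at each step, provided $\beta\to0$ and $\ln(1/\beta)=o(L)$. This is optimal, and it holds even if all servers but one collude. With other parameters, the expected maximum gap and dummy count over $T$ steps are both $O(\log T)$, below what any one-server strategy can achieve.

**The exact price of snapshots.** An owner may want each synchronization to be a commit, visible to all servers, that leaves nothing in the cache. For the same range of $\beta$, the optimal gap is then $(\tau^*+o(1))L/\epsilon$, where $\tau^*$ is the fractional transversal number of the honest sets. If any $c$ of $k$ servers may collude, $\tau^*=k/(k-c)$. One server needs gap $\Omega(1/\rho)$.

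**A cache that never overflows.** With one server, pure privacy and any finite cache force one upload per step on average, even when no data arrives. With separately contacted servers, a cache of size $\Theta(L/\epsilon)$ is necessary and sufficient.

## 2 Problem Statement

We keep the privacy definition and accuracy metric of [1] and ask two questions.

- What is the smallest logical gap at a given dummy rate when the servers do not all collude?
- How does it depend on the possible coalitions and on the consistency required?

Our strategies follow the first three design principles of [1]: pure differential privacy, configurable costs, and eventual consistency in arrival order. Section 6 discusses the fourth, interoperability.

## 3 DP-Split Model

### 3.1 Growing Databases on Several Servers

The initial database is empty. The bit $x_t$ indicates whether a record arrives at step $t$, and $X_t=\sum_{s\le t}x_s$. The stream $x$ is fixed in advance. We write $\mathbb N=\{0,1,\dots\}$, $u^+=\max(u,0)$ and $u^-=(-u)^+$. For a vector $y$, let $y(A)=\sum_{i\in A}y_i$ and $|y|=\sum_iy_i$.

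A *strategy* for $k$ servers is a randomized online algorithm. After seeing $x_t$ it may *synchronize*, in which case it chooses batch sizes $y_t\in\mathbb N^k$. Otherwise $y_t=0$. The batches are filled with the oldest cached records and then with dummies. Each record goes to one server.

Let $Y_t=\sum_{s\le t}|y_s|$. The number of dummies and the logical gap at the end of step $t$ are

$$D_t=\max_{0\le s\le t}(Y_s-X_s),\qquad LG(t)=X_t-Y_t+D_t.\tag{1}$$

### 3.2 Privacy Model

**Definition 1 (Collusion structure).** A family $\mathcal A$ of subsets of $[k]$, called coalitions, is *admissible* if every server belongs to some coalition and $[k]\notin\mathcal A$. Its *honest sets* are $\mathcal H=\{[k]\setminus A:A\in\mathcal A\}$. Put $m=|\mathcal H|$ and

$$\tau^*=\min\{|w|:\ w\in\mathbb R_{\ge0}^k,\ w(H)\ge1\text{ for all }H\in\mathcal H\}.$$

Admissibility implies $k\ge2$. It also implies $\tau^*>1$, since no server lies in every honest set. Except in statements about one server, $\mathcal A$ is admissible.

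**Definition 2 (Private strategy).** The *view* of a coalition $A$ consists of all synchronization times and the batch sizes $(y_{t,i})_{i\in A}$. A strategy is *$\epsilon$-private* if, for every $A\in\mathcal A$, every event $E$ on a finite prefix of its view, and all streams $x,x'$ differing in one bit,

$$\Pr\nolimits_x[E]\le e^\epsilon\Pr\nolimits_{x'}[E].$$

Batches may be empty. Thus the model includes strategies that contact each server without the others noticing: formally, they synchronize at every step. The setting of [1] is $k=1$ with the coalition $\{1\}$.

### 3.3 Evaluation Metrics

**Accuracy.** A strategy is *$(\alpha,\beta)$-accurate* if $\Pr_x[LG(t)>\alpha]\le\beta$ for all $x$ and $t$.

**Efficiency.** It has *dummy rate* $\rho$ if $\limsup_{T\to\infty}\sup_x\mathbb E_xD_T/T\le\rho$.

**Consistency.** It is a *snapshot strategy* if $LG(t)=0$ at every synchronization time $t$.

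## 4 Record Synchronizing Algorithms

Table 1 compares the two settings. Privacy is proved in Section 7, and the theorems of this section and the next are proved in the Appendix.

| Quantity | One server | Admissible structure |
|---|---|---|
| Expected maximum gap plus dummies over $T$ steps | $\Omega(\log^2T)$ | $O(\log T)$ |
| Gap of snapshot strategies | $\Omega(1/\rho)$ | $(\tau^*+o(1))L/\epsilon$ |
| Gap with $\beta=0$ | unbounded if $\rho<1$ | $\Theta(L/\epsilon)$ |

*Table 1. Here $\epsilon$ and $\mathcal A$ are fixed. In the second row, $\beta\to0$ and $\ln(1/\beta)=o(L)$.*

Let $\mathsf{Geo}(\mu)$ give mass $(1-e^{-\mu})e^{-\mu n}$ to $n\in\mathbb N$. Such a variable $Z$ is the integer part of an exponential variable with rate $\mu$. Hence, for $u,s\ge0$,

$$\Pr[Z>u]\le e^{-\mu u},\qquad \mathbb Ee^{-sZ}\ge\frac{\mu}{\mu+s},\qquad \mathbb Ee^{sZ}\le\frac{\mu}{\mu-s}\ \ (s<\mu).\tag{2}$$

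Let $\mathsf{Diff}(\gamma)$ be the law of $a-b$ for independent $a\sim\mathsf{Geo}(\gamma)$ and $b\sim\mathsf{Geo}(2\gamma)$. Its mass at $n\in\mathbb Z$ is proportional to $e^{-\gamma n^+-2\gamma n^-}$. Adjacent masses therefore differ by a factor of at most $e^{2\gamma}$.

### 4.1 One-Server Strategies

We use Theorem 2 of [2]: for fixed $\epsilon\in(0,1)$, every $\epsilon$-differentially private estimator of $(X_1,\dots,X_T)$ has expected maximum error $\Omega(\log^2T/\epsilon)$ on some binary stream.

**Proposition 1.** *Every $\epsilon$-private one-server strategy satisfies the following.*

*(a) $\sup_x\mathbb E_x[D_T+\max_{t\le T}LG(t)]=\Omega(\log^2T/\epsilon)$.*

*(b) If it is an $(\alpha,\beta)$-accurate snapshot strategy with dummy rate $\rho$, then $\rho\ge e^{-\epsilon}(1-2\beta)/(2\alpha+2)$.*

*(c) If it is $(\alpha,0)$-accurate for a finite $\alpha$ and has dummy rate $\rho$, then $\rho\ge1$.*

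The cited theorem also shows that the two logarithmic bounds stated for the DP-ANT strategy of [1] cannot both hold. Take a constant threshold and a flush interval longer than $T$. With probability $1-O(1/T)$, the number of arrivals since the last update stays $O(\log T/\epsilon)$. The stated bounds on the gap and the outsourced size would then make $Y_t$, clipped to $[0,T]$, a private counter with expected maximum error $O(\log T/\epsilon)$. The next strategy obtains such bounds with a second server.

### 4.2 Hidden Reserves (DP-Reserve)

DP-Reserve draws its batch sizes independently of the data. The data only determine when each batch is sent. For each server the owner keeps a secret counter, its *reserve*, and the next batch waits until the noisy arrival count covers both the batch and the reserves.

**Algorithm 1: DP-Reserve.** *Input:* $\rho\in[0,1]$, and $\gamma,\lambda>0$ with $\lambda+2\gamma=\epsilon$.

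1. For each server $i$, draw $R_{i,0}\sim\mathsf{Geo}(\gamma)$. Set $\Theta_0=0$ and prepare batch 1.
2. To *prepare batch $j$*, draw $a_{ij}\sim\mathsf{Geo}(\gamma)$ and $b_{ij}\sim\mathsf{Geo}(2\gamma)$ for each $i$, and set
$$v_{ij}=2+(a_{ij}-R_{i,j-1})^+,\qquad R_{ij}=(R_{i,j-1}-a_{ij})^++b_{ij},$$
$$z_{ij}=v_{ij}+R_{ij}-R_{i,j-1},\qquad \Theta_j=\Theta_{j-1}+\sum\nolimits_iz_{ij}.$$
3. At step $t$, with batch $j$ pending, draw $\nu_t\sim\mathsf{Geo}(\lambda)$. If $X_t+\rho t+\nu_t\ge\Theta_j$, synchronize with $y_{t,i}=v_{ij}$ and prepare batch $j+1$.

The reserves allow $z_{ij}$ to take every integer value although the actual batches are positive. The privacy proof needs this freedom. Their contributions to $\Theta_j$ telescope, so they cause no accumulating error.

**Theorem 2.** *Let $\beta\in(0,1)$ and $K_t=\min\{t,1+1/(\lambda\rho)\}$, with $K_t=t$ if $\rho=0$. Put*

$$\alpha_t=\frac1\lambda\ln\frac{2K_t}{\beta}+\frac4\gamma\Big(5k+\ln\frac1\beta\Big).$$

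*DP-Reserve has dummy rate $\rho$. For every stream and every $t$, both $\Pr[LG(t)>\alpha_t]$ and $\Pr[D_t>\rho t+\alpha_t]$ are at most $\beta$.*

With $\rho=0$ and $\gamma=\epsilon/3$, a union bound and integration of the tail give

$$\mathbb E\big[D_T+\max\nolimits_{t\le T}LG(t)\big]=O((k+\log T)/\epsilon).$$

If instead $\rho\to0$ and $\ln(1/\beta)=o(L)$, take $\gamma=\frac\epsilon3\sqrt{(k+\ln(1/\beta))/L}$. Then $\alpha_t\le(1+o(1))L/\epsilon$, uniformly in $t$.

### 4.3 Fractional Quotas (DP-Snapshot)

A snapshot strategy cannot keep records in reserve. DP-Snapshot gives each server a quota proportional to its weight in an optimal solution $w$ of Definition 1. Each honest set then adds noise that only its own members see.

For $H\in\mathcal H$ and $n\in\mathbb N$, fix $\varphi_H(n)\in\mathbb N^k$, supported on $H$, with

$$|\varphi_H(n)|=n,\qquad\varphi_H(n)_i\le w_in+1.$$

Such a vector exists because $\sum_{i\in H}\lceil w_in\rceil\ge n$.

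**Algorithm 2: DP-Snapshot.** *Input:* $\rho,\eta\in(0,1)$. Set

$$\lambda=(1-\eta)\epsilon,\quad P=\lceil2/\rho\rceil,\quad\theta=\frac1\lambda\ln\frac{\tau^*P}{\lambda\eta^m},\quad q_i=\lceil w_i\theta\rceil+m.$$

1. At the start of an *epoch*, set $c=0$ and draw $r_H\sim\mathsf{Geo}(\epsilon)$ for each $H\in\mathcal H$.
2. At step $t$, add $x_t+\mathbf 1[P\text{ divides }t]$ to $c$. Draw $\nu_{t,H}\sim\mathsf{Geo}(\epsilon)$ for each $H$, and compute
$$p=q+\sum\nolimits_H\big(\varphi_H(r_H)-\varphi_H(\nu_{t,H})\big),\qquad d=c-\sum\nolimits_ip_i.$$
3. If $d\ge0$, synchronize with $y_{t,1}=p_1^++d$ and $y_{t,i}=p_i^+$ for $i\ne1$. Then start a new epoch.

**Theorem 3.** *DP-Snapshot is a snapshot strategy with dummy rate $\rho$. For every $\beta\in(0,1)$, it is $(\alpha,\beta)$-accurate with*

$$\alpha=\tau^*\theta+k(m+1)+\frac1\lambda\ln\frac{2}{\beta\lambda\eta^m}.$$

Taking $\eta=1/L$ gives $\alpha=(1+o(1))(\tau^*L+\ln(1/\beta))/\epsilon$ as $\rho\to0$.

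### 4.4 A Bounded Cache (DP-Cap)

A full cache must upload something. Under pure privacy, however, a silence that is possible on the empty stream must be possible on every stream. DP-Cap meets both requirements by contacting a random nonempty set of servers. It tracks a virtual cache size $V$. A negative virtual upload to server $i$ becomes a bounded debt $B_i$, which is deducted from later batches.

**Algorithm 3: DP-Cap.** *Input:* $\rho\in(0,1)$. Set

$$\gamma=\frac\epsilon4,\quad\lambda=\frac{\epsilon}{1000k},\quad\theta=\Big\lceil\frac1\lambda\ln\frac4{\lambda\rho}\Big\rceil,\quad\Delta=\Big\lceil\frac1\gamma\ln\frac{2k}{\gamma\rho}\Big\rceil.$$

Start with $V=0$ and all $B_i=0$. At step $t$, add $x_t$ to $V$. Then, with probability $g(V)=\min\{1,e^{\lambda(V-\theta)}\}$, *fire* as follows.

1. Draw $I\subseteq[k]$ by including each server independently with probability $1/k$, conditioned on $I\neq\emptyset$.
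2. For each $i\in I$, draw $\xi_i\sim\mathsf{Diff}(\gamma)$, send $y_{t,i}=1+(\xi_i-B_i)^+$, and set $B_i\leftarrow\min\{\Delta,(B_i-\xi_i)^+\}$.
3. Set $V\leftarrow\big(V-\sum_{i\in I}(1+\xi_i)\big)^+$.

Servers outside $I$ are not contacted and are not told of the firing. Formally, the strategy synchronizes at every step, with possibly empty batches.

**Theorem 4.** *DP-Cap has dummy rate $\rho$. On every stream, with probability one,*

$$LG(t)\le\theta+k\Delta=O\Big(\frac k\epsilon\log\frac k{\epsilon\rho}\Big)\quad\text{for all }t.$$

All three strategies eventually upload every record, almost surely. In DP-Reserve the unbounded noise releases each pending batch. In DP-Snapshot, $c$ grows until the epoch ends. DP-Cap fires with probability at least $e^{-\lambda\theta}$ at every step.

## 5 Lower Bounds

The first bound adapts the packing argument of [4].

**Theorem 5.** *Let $n=\lfloor\alpha\rfloor+1$. Every $\epsilon$-private, $(\alpha,\beta)$-accurate strategy with dummy rate $\rho$ satisfies $\rho\ge(1-\beta)e^{-\epsilon n}/n$.*

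Snapshot strategies obey a stronger bound. In each synchronization, some coalition receives all but a $1/\tau^*$ fraction of the upload. If slightly more than that fraction of the arrivals is deleted, the same view can only be produced using dummies.

**Theorem 6.** *Let $0<\eta\le1$, $\beta\le\eta/8$, $n=\lfloor\alpha\rfloor+1$ and $N=\lceil8n/\eta\rceil$. Every $\epsilon$-private, $(\alpha,\beta)$-accurate snapshot strategy with dummy rate $\rho$ satisfies*

$$\rho\ge\frac1{2mN^3}\exp\Big(-\epsilon-\frac{(1+\eta)\epsilon n}{\tau^*}\Big).$$

Taking logarithms, and letting $\eta\to0$ after $\rho\to0$ in Theorem 6, we match the bounds of Section 4.

**Corollary 7.** *Fix $\epsilon\in(0,1)$ and an admissible $\mathcal A$. Let $\rho\to0$ and $\beta\to0$ with $\ln(1/\beta)=o(L)$. Among $\epsilon$-private strategies with dummy rate $\rho$, the least achievable $\alpha$ is*

- *$(1+o(1))L/\epsilon$ for $(\alpha,\beta)$-accuracy;*
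- *$(\tau^*+o(1))L/\epsilon$ for $(\alpha,\beta)$-accuracy with snapshots;*
- *$\Theta(L/\epsilon)$ for $(\alpha,0)$-accuracy, where the upper constant depends on $k$.*

## 6 Connecting with Existing EDBs

Each server can store its part in a separate encrypted database (EDB). The trusted analyst queries the parts and merges the answers, which suffices for selections, counts and grouped sums. Our theorems concern update patterns. They extend to the whole system when each server's remaining leakage can be simulated from its own update pattern.

Non-collusion is essential. An observer who measures the volume on every link sees $Y_t$, so Proposition 1 applies. The same is true if the servers learn one another's update volumes while computing a join.

## 7 Security Proofs

Throughout this section, $x'$ is $x$ with an extra record at step $s$. We fix a coalition $A$ and a horizon $T\ge s$.

The first lemma is a known form of Burke's theorem for geometric queues [6, 7]. We include its short proof.

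**Lemma 8.** *In Algorithm 1, the variables $z_{ij}-2$ are independent with law $\mathsf{Diff}(\gamma)$. For each $j$, the reserves $R_{ij}$ are independent $\mathsf{Geo}(\gamma)$ variables, jointly independent of all $z_{il}$ with $l\le j$.*

*Proof.* Consider the map on $\mathbb N^3$ given by

$$a'=(a-R)^++b,\qquad b'=\min(a,R),\qquad R'=(R-a)^++b.$$

Since $\min(a',R')=b$ and $a'-R'=a-R$, this map is its own inverse. It also preserves $a+2b+R$. It therefore preserves the product law with mass proportional to $e^{-\gamma(a+2b+R)}$.

Fix a server. By induction on $j$, the variables $a',b'$ from the first $j$ batches and the $j$th reserve are mutually independent, with the original laws. Finally, $z=2+a'-b'$, and different servers use independent randomness. ∎

**Theorem 9.** *DP-Reserve is $\epsilon$-private.*

*Proof.* Choose $i\notin A$ and condition on the variables $R_{l,0},a_{lj},b_{lj}$ of all servers $l\neq i$. The view is now determined by the set $E\subseteq[T]$ of synchronization times. This set is a function of the stream and of the independent variables $(z_{ij})_{j\le T+1}$ and $(\nu_t)_{t\le T}$. Fix $E$. It determines the batch $j$ pending at step $s$.

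Given an outcome producing $E$ on $x$, raise $z_{ij}$ by one. This raises $\Theta_l$ for every $l\ge j$. The affected tests before $s$ had failed, and still fail. From $s$ onward, passing to $x'$ raises the other side of each test by one. The new outcome thus produces $E$ on $x'$. The map is injective, so $\Pr_x[E]\le e^{2\gamma}\Pr_{x'}[E]$.

Conversely, take an outcome producing $E$ on $x'$. If $E$ contains no time $\ge s$, the same outcome produces $E$ on $x$. Otherwise let $u$ be the first such time. Raise $\nu_u$ by one, lower $z_{i,j+1}$ by one, and pass to $x$. Then:

- the tests before $s$ are unchanged;
- the tests in $[s,u)$ still fail;
- both sides of the test at $u$ are unchanged;
- both sides of every later test fall by one.

This map is also injective, so $\Pr_{x'}[E]\le e^{\lambda+2\gamma}\Pr_x[E]$. ∎

**Theorem 10.** *DP-Snapshot is $\epsilon$-private.*

*Proof.* Let $H=[k]\setminus A$, and condition on the noise of all other honest sets. Since $\varphi_H$ vanishes on $A$, the view is determined by the synchronization times and the values of $d$ at those times. Fix these data. They determine the epoch containing $s$. At each step of that epoch, $d$ equals $c-r_H+\nu_{t,H}$ plus a fixed number.

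To pass from $x$ to $x'$, raise this epoch's $r_H$ by one. Its negative values of $d$ before $s$ stay negative, and its later values are unchanged.

To pass from $x'$ to $x$, raise $\nu_{u,H}$ by one if the epoch ends at a time $u\le T$, and otherwise change nothing. Negative values stay negative, and the value at $u$ is unchanged.

Other epochs are unaffected. Both maps are injective and change probabilities by a factor of at most $e^\epsilon$. ∎

**Theorem 11.** *DP-Cap is $\epsilon$-private.*

*Proof.* Choose $i\notin A$. Let the observation $o_t$ consist of $J=I\setminus\{i\}$ and $(\xi_l)_{l\in J}$, where $I=\emptyset$ if step $t$ does not fire. These observations determine the view. Neither they nor $V$ depend on the debts.

Fix $o_1,\dots,o_T$. For $v\in\mathbb N$, let $F_t(v)$ be the probability of $o_t,\dots,o_T$ when $V=v$ just after $x_t$ is added. Put $F_{T+1}=1$. Call $f$ *$c$-smooth* if $f(v')\le e^cf(v)$ for adjacent integers $v,v'$ in its domain. We show by backward induction that $F_t$ is $\epsilon$-smooth.

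For $v\in\mathbb Z$ and $\xi\sim\mathsf{Diff}(\gamma)$, put

$$G(v)=F_{t+1}(v^++x_{t+1}),\qquad\bar G(v)=\mathbb E\,G(v-1-\xi).$$

By induction, $G$ is $\epsilon$-smooth. The function $\bar G$ is $\epsilon/2$-smooth, because the mass function of $\xi$ is. Writing $\xi=a-b$ and using (2),

$$\bar G\ge G\cdot\mathbb Ee^{-\epsilon(1+a+b)}\ge G/(15e)\ge G/41.$$

Now $1-e^{\lambda-\epsilon/2}\ge1-e^{-\epsilon/4}\ge\epsilon/5$, while $e^\lambda-1\le\epsilon/(560k)$. Since $5\cdot41e<560$, every $\pi\ge1/(ek)$ satisfies

$$(e^\lambda-1)G+e^{\lambda-\epsilon/2}\pi\bar G\le\pi\bar G.\tag{3}$$

*Case $J\neq\emptyset$.* The step fired with $I=J$ or $I=J\cup\{i\}$. Put $\sigma=\sum_{l\in J}(1+\xi_l)$ and $\pi=1/(k-1)$. For a constant $C$ independent of $v$,

$$F_t(v)=Cg(v)\big[G(v-\sigma)+\pi\bar G(v-\sigma)\big].$$

Since $g$ is $\lambda$-smooth, (3) gives

$$F_t(v')\le e^\epsilon Cg(v)\big[e^\lambda G(v-\sigma)+e^{\lambda-\epsilon/2}\pi\bar G(v-\sigma)\big]\le e^\epsilon F_t(v).$$

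*Case $J=\emptyset$.* Either the step did not fire, or $I=\{i\}$. A firing chooses $\{i\}$ with probability $\pi\ge\frac1k(1-\frac1k)^{k-1}\ge1/(ek)$, and

$$F_t=(1-g)G+g\pi\bar G.$$

We have $1-g(v')\le1-g(v)+(e^\lambda-1)g(v)$. Evaluating the functions in brackets at $v$, (3) gives

$$F_t(v')\le e^\epsilon\Big[(1-g)G+g\big((e^\lambda-1)G+e^{\lambda-\epsilon/2}\pi\bar G\big)\Big]\le e^\epsilon F_t(v).$$

This completes the induction. The streams $x,x'$ give the same joint law to the first $s-1$ observations and the resulting state $V$. They also give the same function $F_s$. Given that state, the remaining observations have probabilities $F_s(V)$ and $F_s(V+1)$, respectively. Summing over $V$ proves both privacy inequalities. ∎

## 8 Related Work

**Private update patterns.** The problem and its metrics are due to Wang et al. [1]. Earlier, Kellaris et al. [8] proposed padding each update, which resembles a one-server snapshot strategy. IncShrink [9] uses two non-colluding servers, but secret-shares every record between them, so both see the full upload volume. Xiong et al. [10] and NetShaper [11] study delay and padding for differentially private traffic shaping. None of these works exploits a division of the volume among observers.

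**Traffic splitting and collusion.** Dividing traffic among paths is an established defense against website fingerprinting [12, 13], evaluated there empirically against classifiers. It is the closest precedent for our use of several servers. A related fractional covering program governs private information retrieval under arbitrary collusion patterns [14].

**Differential privacy under continual observation.** Continual counting was introduced in [4, 5], and its optimal error was settled in [2, 3]. Our first two strategies, like DP-ANT, build on the sparse vector technique [15], which [16] used to partition streams. The savings for monotone queries appear in [17]. Releasing the margin of a successful test, as we do with $d$, and using one-sided noise appear in [18]. The ingredients we add are the reserves, the fractional quotas with their matching lower bound, and the smoothing argument of Theorem 11.

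## 9 Conclusion

For every fixed admissible collusion structure, the optimal logical gap is logarithmic in $1/\rho$. When the failure probability vanishes slowly, the leading constant is 1 in general and $\tau^*$ for snapshots. The same order is attainable with a cache that never overflows.

We have not determined the leading constant in that last case, or the optimal bounds when the number of servers grows with $1/\rho$. The constants in DP-Cap and the lower-order terms elsewhere are unoptimized, and we have not evaluated the strategies experimentally.

## Appendix A: Theorem Proofs

### A.1 Proof of Proposition 1

(a) The sequence $(Y_t)$ is private, and (1) gives $|Y_t-X_t|\le D_T+LG(t)$ for $t\le T$. Apply the cited theorem.

(b) Let $n=\lfloor\alpha\rfloor+1$, and append $2n$ ones to an arbitrary prefix. With probability at least $1-2\beta$, each half of this block contains a synchronization. Let $u$ be the last one in the first half and $v$ the first one in the second half. The snapshot property gives $y_v\ge v-u$.

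Delete the first record of the second half. The event that $u,v$ exist and $y_v\ge v-u$ still has probability at least $e^{-\epsilon}(1-2\beta)$, and now forces a dummy. The prefix was arbitrary, so repeating this block proves the claim.

(c) On the all-ones stream, $\Pr[Y_T<T-\alpha]=0$. By group privacy, the same holds on the empty stream, where $D_T=Y_T$. ∎

### A.2 Proof of Theorem 2

Write $R_j=\sum_iR_{ij}$, $U_j=\sum_{l\le j}\sum_iv_{il}$ and $\tilde X_t=X_t+\rho t$. Then $\Theta_j=U_j+R_j-R_0$.

**Dummies.** If batch $j$ is sent at step $s$, then $Y_s=U_j\le\tilde X_s+\nu_s+R_0$. The maximum in (1) is attained at 0 or at a synchronization time. Define

$$M_t=\max_{1\le s\le t}\big(\nu_s-\rho(t-s)\big)\ge0,\qquad G_t=\tilde X_t+R_0-Y_t.$$

It follows that

$$D_t\le\rho t+R_0+M_t,\qquad LG(t)\le G_t+M_t.\tag{4}$$

By (2), for $r\ge0$,

$$\Pr[M_t>r]\le\sum_{n=0}^{t-1}e^{-\lambda(r+\rho n)}\le K_te^{-\lambda r},\qquad\Pr[R_0>r]\le2^ke^{-\gamma r/2}.\tag{5}$$

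In particular, $\mathbb ED_t\le\rho t+k/\gamma+(1+\ln t)/\lambda$, which gives the dummy rate.

**Reducing $G_t$ to one batch.** Let

$$W_j=\sum\nolimits_i(2+a_{ij}+b_{ij}+R_{i,j-1}).$$

Both $U_j-U_{j-1}+R_j$ and $R_{j-1}$ are at most $W_j$. By Lemma 8, the $W_j$ have a common law, that of $W=W_1$, and $W_j$ is independent of $\Theta_{j-1}$.

Let $u\le t$ be the last step without a synchronization, or 0 if there is none. Let $j$ be the batch pending after $u$. If $u\ge1$, then $\tilde X_u<\Theta_j$, so

$$G_u<U_j-U_{j-1}+R_j\le W_j.$$

If $u=0$, then $G_u=R_0\le W_1$.

Each step in $(u,t]$ raises $\tilde X$ by at most 2 and $Y$ by at least $2k\ge4$. Thus $G_t>r\ge0$ implies

$$W_j\ge G_u>r+2(t-u).$$

In that event, $\tilde X_u-\Theta_{j-1}=G_u-R_{j-1}$ lies in $[-W_j,W_j]$, and $0\le\tilde X_t-\tilde X_u\le W_j$. Hence some index $j$ satisfies

$$W_j>r\quad\text{and}\quad\Theta_{j-1}\in[\tilde X_t-2W_j,\ \tilde X_t+W_j].$$

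Let $\Gamma(\ell)$ be the supremum of $\sum_{j\ge0}\Pr[\Theta_j\in I]$ over intervals $I$ of length $\ell$. A union bound over $j$, together with independence, gives

$$\Pr[G_t>r]\le\mathbb E\big[\mathbf 1[W>r]\,\Gamma(3W)\big].\tag{6}$$

**Bounding $\Gamma$.** By Lemma 8, $(\Theta_j)$ is a random walk. With $\omega=e^{-\gamma/2}$,

$$\mathbb Ee^{-\gamma z_{ij}/2}=\omega^2\frac{(1-\omega^2)(1-\omega^4)}{(1-\omega^3)^2}=\omega^2\Big(1-\frac{\omega^2}{(1+\omega+\omega^2)^2}\Big)\le\omega^2\Big(1-\frac{\omega^2}9\Big)\le\frac89.$$

Restart the walk at its first entry into an interval of length $2/\gamma$. Markov's inequality and $k\ge2$ yield

$$\Gamma(2/\gamma)\le\sum_{j\ge0}\Pr[\Theta_j\le2/\gamma]\le e\sum_{j\ge0}(8/9)^{kj}\le13.$$

Covering a longer interval by such intervals gives $\Gamma(3W)\le13(1+3\gamma W/2)\le78e^{\gamma W/4}$. By (2) and $\gamma\le1/2$, we have $\mathbb Ee^{\gamma W/2}\le(16e^\gamma/3)^k\le9^k$. Therefore (6) gives

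$$\Pr[G_t>r]\le78\cdot9^ke^{-\gamma r/4}.$$

At $r=\frac4\gamma(5k+\ln\frac1\beta)$, both this probability and $\Pr[R_0>r]$ are at most $\beta/2$. By (5), $M_t$ exceeds $\lambda^{-1}\ln(2K_t/\beta)$ with probability at most $\beta/2$. Now apply (4). ∎

### A.3 Proof of Theorem 3

At a synchronization, $|y_t|=c+\sum_ip_i^-$, and $c$ is at least the number of arrivals in the epoch. By induction, every synchronization empties the cache.

Let $S_t=\sum_H\nu_{t,H}$, and let $S$ have the same law. By (2), $\mathbb Ee^{\lambda S}\le\eta^{-m}$. Thus, for $u\ge0$,

$$\Pr[S\ge u]\le\eta^{-m}e^{-\lambda u},\qquad\mathbb E(S-u)^+\le\eta^{-m}e^{-\lambda u}/\lambda.\tag{7}$$

**Dummies.** We have $p_i\ge q_i-w_iS_t-m\ge w_i(\theta-S_t)$. Therefore $\sum_ip_i^-\le\tau^*(S_t-\theta)^+$. All other dummies come from the increments of $c$ at multiples of $P$. By (7),

$$\mathbb ED_T\le T/P+T\tau^*\,\mathbb E(S-\theta)^+\le2T/P\le\rho T.$$

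**Gap.** Put $\tilde X_t=X_t+\lfloor t/P\rfloor$. Define the *level* of an epoch as the value of $\tilde X$ at the preceding synchronization, or 0 for the first epoch.

Fix $\ell$. Every epoch of level $\ell$ except the first follows a synchronization with $c=0$ at a time $s$ with $\tilde X_s=\ell$. There are at most $P$ such times. A synchronization with $c=0$ requires $S_s\ge|q|\ge\theta$, which has probability at most $1/P$ by (7). The expected number of epochs of level $\ell$ is therefore at most 2.

Suppose $LG(t)>|q|+u$, where $u\ge0$. Then the test at $t$ failed, and $c=n$ for an integer $n>|q|+u$. The current epoch has level $\tilde X_t-n$ and satisfies $\sum_Hr_H>n-|q|$. For each epoch number, $\sum_Hr_H$ has the law of $S$ and is independent of that epoch's level. Summing over epoch numbers and $n$,

$$\Pr[LG(t)>|q|+u]\le2\sum_{n>|q|+u}\Pr[S>n-|q|]\le2\,\mathbb E(S-u)^+.$$

For $u=\lambda^{-1}\ln(2/(\beta\lambda\eta^m))$, this is at most $\beta$. Finally, $|q|\le\tau^*\theta+k(m+1)$. ∎

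### A.4 Proof of Theorem 4

When server $i$ is contacted, let $B_i'$ be its new debt and let $f=(B_i-\xi_i-\Delta)^+$ be the debt discarded. Then

$$y_{t,i}=1+\xi_i+(B_i'-B_i)+f.\tag{8}$$

**Gap.** We claim that at the end of every step

$$LG(t)\le V+\sum\nolimits_i(\Delta-B_i).\tag{9}$$

This holds initially. The right side is always nonnegative, and by (8) its increment at step $t$ is at least $x_t-|y_t|$. Since $LG(t)=(LG(t-1)+x_t-|y_t|)^+$, the claim follows by induction.

If step $t$ does not fire, then $V<\theta$, so $LG(t)\le\theta+k\Delta$. If it fires, then $|y_t|\ge1$, so the gap does not increase. This proves the gap bound.

**Dummies.** At a firing, let $\kappa=(\sum_{i\in I}(1+\xi_i)-V)^+$ be the amount added by clipping in line 3. Summing (8) and the updates of $V$ over $T$ steps gives

$$Y_T-X_T=\sum\kappa+\sum f+\sum\nolimits_iB_i-V.$$

By (1) and (9), $D_T\le k\Delta+\sum\kappa+\sum f$.

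Use $u^+\le e^{\lambda u}/\lambda$ and (2). Given $V$, the expected contribution of one step to $\sum\kappa$ is at most

$$e^{\lambda(V-\theta)}\cdot\frac{e^{-\lambda V}}\lambda\Big(\frac{e^\lambda}{1-\lambda/\gamma}\Big)^k\le\frac{2e^{-\lambda\theta}}\lambda\le\frac\rho2.$$

For each server, sample in advance the values $\xi^{(1)},\xi^{(2)},\dots$ used at its successive contacts. Unrolling the debt recursion shows that at contact $n$,

$$B_i-\xi^{(n)}\le\max_{1\le l\le n}\big(-\xi^{(l)}-\dots-\xi^{(n)}\big).$$

Moreover,

$$\mathbb Ee^{-\gamma\xi}=\frac{1-e^{-\gamma}}{1-e^{-2\gamma}}\cdot\frac{1-e^{-2\gamma}}{1-e^{-\gamma}}=1.$$

Read the sums backward and apply the maximal inequality for nonnegative martingales. The maximum exceeds $u$ with probability at most $e^{-\gamma u}$, so $\mathbb Ef\le e^{-\gamma\Delta}/\gamma\le\rho/(2k)$ at each contact. Each server has at most $T$ contacts by step $T$. Hence $\mathbb ED_T\le k\Delta+\rho T$. ∎

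### A.5 Proof of Theorem 5

Fix a window of $n$ consecutive steps, and consider the stream with ones exactly in that window. If nothing is uploaded in the window, the gap reaches $n>\alpha$. The expected number of uploads in the window is therefore at least $1-\beta$.

Each server's upload count is a nonnegative function of some coalition's view. By group privacy, its expectation falls by a factor of at most $e^{\epsilon n}$ when we pass to the empty stream. Summing over servers, the empty stream produces at least $(1-\beta)e^{-\epsilon n}$ expected uploads in the window. All of them are dummies. Summing over disjoint windows proves the theorem. ∎

### A.6 Proof of Theorem 6

Put $h=1/\tau^*<1$. Every $y\in\mathbb N^k$ satisfies

$$\max_{A\in\mathcal A}y(A)\ge(1-h)|y|.\tag{10}$$

Indeed, let $\mu=\min_Hy(H)$, so that the left side is $|y|-\mu$. If $\mu>0$, then $y/\mu$ is feasible in Definition 1, which gives $\mu\le h|y|$. The case $\mu=0$ is immediate.

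**Finding a short epoch.** Append a block of $N$ ones to an arbitrary prefix. Call a run *good* if the block contains consecutive synchronization times $u<v$ with $v-u\le(1+\eta)n$.

A run that is not good has at most $N/((1+\eta)n)+1$ synchronizations in the block. Apart from the first $n$ steps of the block, a step $t$ with $LG(t)\le\alpha$ needs a synchronization in $(t-n,t]$. Thus such a run has $LG(t)>\alpha$ during at least

$$N-\frac N{1+\eta}-2n\ge\frac{\eta N}4$$

steps of the block. The expected number of these steps is at most $\beta N\le\eta N/8$. A run is therefore good with probability at least $1/2$.

**Forcing a dummy.** In a good run, the snapshot property gives $|y_v|\ge v-u$. By (10) and the pigeonhole principle, there are fixed $u,v,A$, with $\ell=v-u\le(1+\eta)n$, for which the event

$$E=\{u\text{ and }v\text{ are synchronization times, and }y_v(A)\ge(1-h)\ell\}$$

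has probability at least $1/(2mN^2)$. This event is determined by the view of $A$.

Delete $d=\lfloor h\ell\rfloor+1\le\ell$ records from $(u,v]$. By group privacy, $E$ still has probability at least $e^{-\epsilon d}/(2mN^2)$. On $E$, the cache is empty after $u$, so at most $\ell-d<(1-h)\ell$ real records are available at $v$. A dummy is therefore uploaded.

**Repeating the block.** We have shown that every prefix has a continuation of length $N$ during which the expected number of dummies is at least

$$\frac{e^{-\epsilon(1+(1+\eta)hn)}}{2mN^2}.$$

The strategy is online, so later arrivals do not change this expectation. Choose such continuations successively and divide by $N$ to obtain the stated dummy rate. ∎
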